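\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Sharp Antisymmetric Ansatz Separation\\ in Any Dimension and for the Sutherland Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare two models of antisymmetric functions of $N$ particles: sums of Slater determinants, and a single determinant multiplied by a symmetric Jastrow factor. Zweig and Bruna stated that an efficient Jastrow function on the circle can stay at squared distance $3/10$ from all sums of $e^{N^2}$ determinants. For every particle dimension $d$ and frequency $\lambda$, we give an explicit Jastrow function that needs $\lambda^{(1+o(1))d\lfloor N/2\rfloor}$ determinants as $\lambda\to\infty$, and this exponent is exact. Its Jastrow factor has modulus one and is approximated by a network of constant depth, width $O(dN^2)$ and weights logarithmic in $\lambda$. In particular, $e^{N^2}$ improves to $e^{N^c}$ for any $c$, and $3/10$ improves to $1-e^{-N}$. In fixed dimension such rates force exponentially large kinetic energy, so we also prove a separation at physical energy: at every non-free coupling, the ground state of the Sutherland model needs $e^{\Theta(N)}$ determinants, whatever their orbitals and coefficients.
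\end{abstract}

\section{Introduction}

A symmetry can usually be built into a neural network in several ways. When all of them are universal, they have to be compared by their size at a given accuracy. We make this comparison for wavefunctions of $N$ fermions, which change sign whenever two particles are exchanged.

The oldest model for such functions is a sum of \emph{Slater determinants} $\det[f_j(x_i)]$. The \emph{Jastrow ansatz} \cite{Jas} multiplies a determinant by a symmetric function, classically a product over pairs of particles. One wants to know how many determinants it takes to replace that one factor.

Zweig and Bruna \cite{ZB} posed this as a separation problem. Their main theorem concerns particles on the circle. It asserts that some unit-norm function has a Jastrow network of polynomial size, while every sum of $e^{N^2}$ determinants has squared error at least $3/10$. They left open the joint dependence on $N$ and the particle dimension. They also asked about wavefunctions from physics, singling out the Sutherland model.

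\paragraph{Main Contribution:} We strengthen their theorem and address both questions.
\begin{itemize}
\item In every dimension $d$ we construct a Jastrow function for which the required number of determinants is $\lambda^{(1+o(1))d\lfloor N/2\rfloor}$, with matching upper and lower bounds. The network has constant depth, and its width depends on neither $\lambda$ nor the accuracy. Polynomial weights give squared error $1-e^{-N}$ against $e^{N^c}$ determinants, for any $c$.
\item The Sutherland ground state is a single Jastrow term. Unless the model is free, we show that it is almost orthogonal to every sum of $e^{cN}$ determinants, for some $c>0$, whereas $e^{O(N)}$ determinants approximate it.
\end{itemize}
The proof in \cite{ZB} also has a gap: the function used there can be approximated with $e^{O(N\log N)}$ determinants (Section~\ref{sec:energy}). The theorem stated there is nevertheless true, since it follows from ours.

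\section{Related Work}

\subsection{Antisymmetric Ans\"atze}

Neural wavefunctions such as FermiNet and PauliNet \cite{Pfau,Her} combine a few determinants with learned many-body functions. Carleo and Rossi \cite{CR} show that, for $d\le3$, one fixed determinant times a general symmetric factor is dense in $H^1$. They do not give rates. Abrahamsen and Lin \cite{AL} bound from above the number of determinants needed for antisymmetric Barron functions. Huang, Landsberg and Lu \cite{HLL} prove limits on exact polynomial backflow representations.

\subsection{Architecture Separations}

The closest work is \cite{ZB}. We take from it the problem, the network model, the use of flattenings, and the approximation of monomials through roots of unity.

In quantum information, exponential lower bounds on the approximate fermionic Gaussian rank were recently proved for tensor powers of a non-Gaussian state \cite{WWLL,RS}. These apply in particular to sums of determinants. Matsuda et al.\ \cite[Theorem 7]{MHOA} give a criterion that needs no product structure. It yields exponential growth when a measure of non-Gaussianity exceeds a fixed density. Our Lemma~\ref{lem:B} is of the same kind. It covers only Slater determinants, but it has no threshold, which lets us treat arbitrarily weak interactions.

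The two-copy rotation that we use is the fermionic beam splitter \cite{LB}, which underlies tests for Slater determinants \cite{Iyer,YR}. The relation between two-copy operators and purities of reduced density matrices is developed in \cite{Bra}.

\subsection{Sutherland and Laughlin States}

Katsura and Hatsuda \cite{KH} study the particle entanglement of the Sutherland ground state and bound it from above. Zhang and Liu \cite{ZL} observe numerically that the best overlap of the related Laughlin state with one determinant decays exponentially. We know of no earlier proof of an exponential lower bound for approximating the Sutherland state with arbitrary orbitals. The spin states in our proof are those of Cirac and Sierra \cite{CS}, and one averaging step is in the spirit of Thoma's estimates for Coulomb gases \cite{Tho}.

\section{Preliminaries and Main Theorems}

\subsection{Antisymmetric Ans\"atze}

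Particles lie in $\Omega=(S^1)^d$, with coordinates $x_{ia}=e^{\ii\theta_{ia}}$ for $i\le N$ and $a\le d$. Put $\A(f_1\otimes\dots\otimes f_N)=\det[f_j(x_i)]/N!$. A \emph{Slater ansatz with $L$ terms} and a \emph{pairwise Jastrow ansatz} are, respectively,
\[
F=\sum_{l=1}^L\A(f_1^l\otimes\dots\otimes f_N^l),\qquad
\hat G=\prod_{i<j}\hat g(x_i,x_j)\cdot\A(g_1\otimes\dots\otimes g_N).
\]
Here $\hat g$ is symmetric. The orbitals $f_j^l\in L^2(\Omega)$ are arbitrary, with no condition on their norms or inner products. As in \cite{ZB}, a network layer is a map $z\mapsto\sigma(Az+B\bar z+c)$, where $\sigma$ is any one of $\exp,\sinh,\sin$. The word ``weights'' includes the biases.

\subsection{Inner Products}

All integrals and inner products use the uniform probability measure, and $\|\cdot\|$ is the $L^2$ norm. If $\|G\|=1$ and $F\ne0$, projection onto $F$ gives
\begin{equation}\label{eq:proj}
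\|F-G\|^2\ge1-|\langle F,G\rangle|^2/\|F\|^2 .
\end{equation}
The \emph{flattening} $M_k(H)$ of a function $H$ on $\Omega^N$ is the integral operator with kernel $H(x,y)$, where $x\in\Omega^k$ and $y\in\Omega^{N-k}$. It carries the $L^2$ inner product to the Hilbert--Schmidt inner product. By Laplace expansion, a Slater ansatz with $L$ terms satisfies
\begin{equation}\label{eq:rank}
\operatorname{rank}M_k(F)\le L\binom Nk .
\end{equation}

\subsection{Theorem Statements}

Let $n=\lfloor N/2\rfloor$ and $D=\det[x_{i1}^{j-1}]/\sqrt{N!}$. Our hard function is
\begin{equation}\label{eq:G}
G=p\cdot D,\qquad p=\prod_{i<j}g(x_i,x_j),\qquad
g(x,y)=\exp\Big(\ii\lambda\sum_{a=1}^d\sum_{k=1}^n\re(x_a^k)\re(y_a^k)\Big).
\end{equation}
Since $|p|=1$, we have $\|G\|=1$.

\begin{theorem}\label{thm:main}
Let $N\ge2$, $d\ge1$, $\lambda\ge1$ and $\epsilon,\delta\in(0,1)$.
\begin{enumerate}
\item[(i)] There is a pairwise Jastrow ansatz with $\|\hat G-G\|_\infty<\epsilon$ in which $\hat g$ has two hidden layers of width $O(dN^2)$, each orbital has $O(N)$ neurons, and all weights are $O(N\log N+\log(d\lambda/\epsilon))$.
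\item[(ii)] Every Slater ansatz with
\[
L\le\Big[\Big(\frac{\delta}{30}\Big)^5\Big(\frac{\lambda}{26}\Big)^d\Big]^{n}
\]
terms satisfies $\|F-G\|^2\ge1-\delta$.
\item[(iii)] Some Slater ansatz with $L\le(CdN^3\lambda/\epsilon)^{dn}$ terms satisfies $\|F-G\|\le\epsilon$, where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

Taking $d=1$, $\delta=e^{-N}$ and $\lambda=26\cdot30^5\exp(5N+N^c/n)$ gives the direct comparison with \cite{ZB}.

\begin{corollary}\label{cor}
Let $N\ge2$ and $c\ge2$. On the circle there is a unit-norm $G$ such that $\|F-G\|^2\ge1-e^{-N}$ whenever $L\le e^{N^c}$. It is uniformly $\epsilon$-approximated by a Jastrow network of constant depth, width $O(N^2)$ and weights $O(N^{c-1}+N\log N+\log(1/\epsilon))$.
\end{corollary}

Taking instead $\lambda=52$ gives $e^{\Omega(dN)}$ determinants, once $d$ exceeds a constant depending on $\delta$. In fixed dimension, a rate like $e^{N^2}$ requires high frequencies, as the next bound shows.

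\begin{proposition}\label{prop:energy}
Let $\Psi$ be antisymmetric, with $\|\Psi\|=1$ and kinetic energy $\|\nabla_\theta\Psi\|^2\le Nd\Lambda^2$. For $\delta\in(0,1)$, some Slater ansatz with $L\le(5\Lambda/\sqrt\delta+3)^{Nd}/N!$ satisfies $\|F-\Psi\|^2\le\delta$.
\end{proposition}

On the circle the free Fermi gas has kinetic energy of order $N^3$. At that energy, the proposition allows a separation of at most $e^{O(N)}$. We show that a standard model attains this. Let $d=1$ and $V(x)=\prod_{i<j}(x_j-x_i)$. For $\kappa>0$, define
\[
\Psi_\kappa=c_{N,\kappa}\prod_{i<j}|x_i-x_j|^{\kappa-1}\cdot V(x),\qquad\|\Psi_\kappa\|=1 .
\]
This is one pairwise Jastrow term, and $\Psi_1$ is one determinant. For $\kappa>1/2$, it is the fermionic ground state of Sutherland's Hamiltonian \cite{Sut}
\[
-\sum_i\partial_{\theta_i}^2+\sum_{i<j}\frac{2\kappa(\kappa-1)}{|x_i-x_j|^2},
\]
up to a one-body phase that can be absorbed into the orbitals. Multiplying by Jack polynomials $P_\mu$ of parameter $1/\kappa$ gives excited states.

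\begin{theorem}\label{thm:suth}
For every $\kappa>0$ with $\kappa\ne1$ there is $c>0$ such that, for all large $N$, every Slater ansatz with $L$ terms satisfies
\[
\|F-\Psi_\kappa\|^2\ge1-\sqrt L\,e^{-cN}.
\]
The same holds for $P_\mu\Psi_\kappa/\|P_\mu\Psi_\kappa\|$, for each fixed partition $\mu$. Conversely, if $\kappa>1/2$, then $(C_\kappa/\sqrt\delta)^N$ terms approximate $\Psi_\kappa$ with squared error at most $\delta$.
\end{theorem}

\subsection{Selberg Integrals}

We quote two classical evaluations. For $\theta\in[0,2\pi)^n$, let
\[
\Delta(\theta)=\big|\det[2\sin k\theta_i]_{i,k\le n}\big|
=\prod_{i\le j}|1-e^{\ii(\theta_i+\theta_j)}|\prod_{i<j}|1-e^{\ii(\theta_i-\theta_j)}| .
\]

\begin{theorem}[Selberg, Dyson; see \cite{Mac82,FW}]\label{thm:selberg}
For $\gamma>-1/(2n)$ and $\kappa>0$,
\[
\int\Delta^{2\gamma}=\prod_{j=1}^n\frac{\Gamma(1+2j\gamma)}{\Gamma(1+\gamma)\Gamma(1+(2j-1)\gamma)},
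\qquad
\int|V|^{2\kappa}=\frac{\Gamma(1+\kappa N)}{\Gamma(1+\kappa)^N}.
\]
\end{theorem}

\section{Proof Sketch}

For Theorem~\ref{thm:main}, split the particles into two halves and use power sums as coordinates on each half. The Jastrow factor then becomes the Fourier kernel $e^{\ii\lambda u\cdot v}$ on $\mathbb R^{dn}$. Its operator norm is $(2\pi/\lambda)^{dn/2}$, so it correlates poorly with every operator of low rank. The change of coordinates has singularities, and the Selberg integral shows that $G$ has little mass near them.

Theorem~\ref{thm:suth} needs another argument, because the binomial factor in \eqref{eq:rank} may exceed the gain $e^{cN}$. We use all flattenings at once, which removes this loss. The resulting quantity is the overlap of two copies of the state with their image under a rotation that mixes the copies. Once the $2N$ positions are fixed, this rotation acts separately on $2N$ two-valued colors.

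We then look at isolated groups of four nearby points. Invariance under the rotation would force Ptolemy's relation among their distances to survive when each term is raised to the power $\kappa$. This happens only for $\kappa=1$. Otherwise each group reduces the overlap by a constant factor, and we show that there are linearly many groups.

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Coordinates for the hard function $G$}

For a list $x$ of particles, define $P(x)\in\mathbb R^{dn}$ by $P_{ak}(x)=\sum_i\cos k\theta_{ia}$. For $x\in\Omega^n$ and $y\in\Omega^{N-n}$,
\begin{equation}\label{eq:split}
p(x,y)=p(x)\,p(y)\,e^{\ii\lambda P(x)\cdot P(y)},
\end{equation}
where $p(x)$ and $p(y)$ collect the pairs inside each list.

Put $J(x)=\prod_{a\le d}\Delta(\theta_{1a},\dots,\theta_{na})$. On $\Omega^n$, the Jacobian of $P$ has modulus $(n!\,2^{-n})^dJ$. For each $a$, the values $P_{a1},\dots,P_{an}$ determine the multiset $\{\cos\theta_{ia}\}$. Hence $P$ is at most $(2^nn!)^d$-to-one.

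\begin{lemma}\label{lem:jac}
If $(x_1,\dots,x_N)$ has density $|D|^2$, then $\E\,J(x_1,\dots,x_n)^{-1/(2n)}\le\pi^{d/2}$.
\end{lemma}

\begin{proof}
Let $s=1/(2n)$, and take $\gamma=-s/2$ in Theorem~\ref{thm:selberg}. Since $\Gamma$ decreases on $(0,1]$, the $j$th factor is at most $\Gamma(1+2j\gamma)/\Gamma(1+(2j-2)\gamma)$. The product telescopes, so $\int\Delta^{-s}\le\Gamma(1/2)=\sqrt\pi$.

The coordinates with $a\ge2$ are independent and uniform. It remains to prove $\E\Delta^{-s}\le\int\Delta^{-s}$ for $a=1$.

Let $f\ge0$ be continuous on the circle, and let $T_f$ be its $N\times N$ Toeplitz matrix. This matrix is positive semidefinite with trace $N\int f$. Andr\'eief's identity gives $\E\prod_{i\le N}(1+tf(\theta_{i1}))=\det(I+tT_f)$. Compare coefficients of $t^n$ and apply Maclaurin's inequality to the eigenvalues of $T_f$:
\begin{equation}\label{eq:macl}
\E\prod_{i\le n}f(\theta_{i1})\le\Big(\int f\Big)^n .
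\end{equation}

For $0<r<1$, define $\Delta_r$ by replacing each of the $n^2$ factors $|1-w|$ of $\Delta$ by $|1-rw|$. The kernel
\[
K_r(\theta,\theta')=-\log|1-re^{\ii(\theta+\theta')}|-\log|1-re^{\ii(\theta-\theta')}|
=\sum_{k\ge1}\frac{2r^k}{k}\cos k\theta\cos k\theta'
\]
is positive semidefinite. Let $\xi$ be a continuous centered Gaussian process with covariance $sK_r$. Then
\[
\Delta_r^{-s}=\E_\xi\prod_{i\le n}f_\xi(\theta_i),\qquad
f_\xi(\theta)=e^{\xi(\theta)-sK_r(\theta,\theta)/2}\,|1-re^{2\ii\theta}|^{-s}.
\]
Thus \eqref{eq:macl} gives $\E\Delta_r^{-s}\le\int\Delta_r^{-s}$. For $|w|=1$ we have
\begin{equation}\label{eq:r}
|1-rw|^2=(1-r)^2+r|1-w|^2\ge r|1-w|^2 ,
\end{equation}
so $\int\Delta_r^{-s}\le r^{-sn^2/2}\int\Delta^{-s}$. Let $r\to1$ and apply Fatou's lemma.
\end{proof}

\subsection{From Tensors to Operators}

Set $\tau=(\delta/8)^{2n}\pi^{-dn}$. Let $\chi(x,y)$ be the indicator that both $J(x)\ge\tau$ and $J(y_1,\dots,y_n)\ge\tau$. Since $|G|=|D|$, Lemma~\ref{lem:jac} and Markov's inequality give
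\begin{equation}\label{eq:tail}
\|(1-\chi)G\|^2\le2\tau^{1/(2n)}\pi^{d/2}=\delta/4 .
\end{equation}

\begin{lemma}\label{lem:op}
$\|M_n(\chi p)\|_{\mathrm{op}}^2\le(8\pi/\lambda)^{dn}(8/\delta)^{4n}$.
\end{lemma}

\begin{proof}
Restrict the uniform measure on $\Omega^n$ to $\{J\ge\tau\}$ and push it forward by $P$. By the change of variables formula, the image has density at most
\[
w=\frac{(2^nn!)^d}{(2\pi)^{dn}(n!\,2^{-n})^d\,\tau}=\frac{(2/\pi)^{dn}}{\tau}.
\]
The same bound holds for $y$. Indeed, when $N$ is odd, the extra particle only convolves the density with a probability measure.

Let $f(x)$ and $f'(y)$ be supported on these two sets. Let $f_*$ and $f'_*$ be the densities of the images of $f\,dx$ and $f'\,dy$. Cauchy--Schwarz on the fibers gives $\|f_*\|_{L^2(\mathbb R^{dn})}\le\sqrt w\|f\|$, and likewise for $f'$. By Plancherel's theorem,
\[
\Big|\iint e^{\ii\lambda P(x)\cdot P(y)}f(x)f'(y)\Big|
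=\Big|\iint e^{\ii\lambda u\cdot v}f_*(u)f'_*(v)\,du\,dv\Big|
\le\Big(\frac{2\pi}\lambda\Big)^{dn/2}w\,\|f\|\|f'\| .
\]
The factors $p(x)$ and $p(y)$ in \eqref{eq:split} are unitary multipliers. Substituting $\tau$ finishes the proof.
\end{proof}

\subsection{Deriving the bounds}

\begin{proof}[Proof of (ii)]
Hadamard's inequality gives $\|D\|_\infty^2\le N^N/N!\le e^N$. Rank is submultiplicative under pointwise products of kernels. So by \eqref{eq:rank}, $M_n(F\bar D)$ has rank at most $L4^N$, and hence trace norm at most $\sqrt{L(4e)^N}\,\|F\|$. Using $N\le3n$, $8\pi<26$ and the bound on $L$,
\[
|\langle F,\chi G\rangle|^2=|\langle F\bar D,\chi p\rangle|^2
\le L(4e)^N\|M_n(\chi p)\|_{\mathrm{op}}^2\|F\|^2
\le\Big(\frac{(4e)^3\,8^4}{30^5}\,\delta\Big)^n\|F\|^2\le\frac\delta4\|F\|^2 .
\]
Together with \eqref{eq:tail}, this gives $|\langle F,G\rangle|\le\sqrt\delta\|F\|$. Now apply \eqref{eq:proj}.
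\end{proof}

\begin{proof}[Proof of (iii)]
Completing the square gives $G=D'\prod_{a,k}e^{\ii\lambda P_{ak}^2/2}$, where $P$ now sums over all $N$ particles. Here $D'$ is $D$ times a one-body phase, so it is a determinant of norm one.

The function $e^{\ii\lambda u^2/2}$ on $[-N,N]$ extends to a $2N$-periodic function with Lipschitz constant $\lambda N$. By Jackson's theorem, a trigonometric polynomial with $O(dN^3\lambda/\epsilon)$ terms approximates it uniformly within $\epsilon/(2dn)$. Substitute this polynomial in each of the $dn$ factors. The product changes by at most $e^{\epsilon/2}-1\le\epsilon$.

Each term of the expanded product is a multiple of $D'e^{\ii v\cdot P}$ for some $v\in\mathbb R^{dn}$. This is one determinant, because $e^{\ii v\cdot P}$ has the form $\prod_if(x_i)$.
\end{proof}

\subsection{Efficiency of representing $G$}

\begin{proof}[Proof of (i)]
We have $e^z=\sinh z-\ii\sinh(z+\ii\pi/2)$ and $\sinh z=-\ii\sin(\ii z)$, so it suffices to treat $\sigma=\exp$. Let $\eta=\epsilon/(4\lambda dN^3e^{N/2})$, $t=\eta^{1/N}$ and $\omega=e^{2\pi\ii/N}$. For $0\le k<N$, the roots-of-unity filter used in \cite{ZB} gives
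\[
E_k(z):=\frac{k!}{Nt^k}\sum_{j=0}^{N-1}\omega^{-jk}e^{t\omega^jz}
=z^k+\sum_{l\ge1}\frac{k!\,\eta^l}{(k+lN)!}z^{k+lN}.
\]
Hence $|E_k(z)-z^k|\le\eta\sum_{l\ge1}1/(lN)!\le\eta$ on the circle. Define $\hat g,\hat p,\hat D$ and $\hat G=\hat p\hat D$ by replacing each monomial $z^k$ in $g$ and $D$ by $E_k(z)$.

The function $\hat g$ is symmetric and has modulus one. Its exponent is a linear combination of the $4dN^2$ neurons $\exp(t\omega^ju+t\omega^{j'}v)$, with $u\in\{x_a,\bar x_a\}$ and $v\in\{y_a,\bar y_a\}$. One further neuron takes the exponential. Each orbital uses $N$ neurons, and we multiply one orbital by $\sqrt{N!}$ to match the normalization of $\A$.

All coefficients have modulus at most $\lambda N(N!/\eta)^2$. A coefficient of modulus greater than one can be moved, as its logarithm, into the bias of its neuron. This gives the stated bound on the weights.

Finally, $|\hat g-g|\le3\lambda dn\eta$, so $|\hat p-p|\le\lambda dN^3\eta$. Multilinearity and Hadamard's inequality give $|\hat D-D|\le e^{N/2}((1+\eta)^N-1)\le2N\eta e^{N/2}$. Therefore
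\[
|\hat G-G|\le|\hat D-D|+|D|\,|\hat p-p|\le2\lambda dN^3e^{N/2}\eta<\epsilon .\qedhere
\]
\end{proof}

\subsection{Kinetic energy and the earlier construction}\label{sec:energy}

\begin{proof}[Proof of Proposition~\ref{prop:energy}]
Let $m=Nd$, and keep the Fourier modes $\alpha\in\mathbb Z^m$ with $|\alpha|^2\le m\Lambda^2/\delta$. By Markov's inequality, the discarded mass is at most $\delta$. The unit cubes around the kept modes lie in a ball of radius $\sqrt m(\Lambda/\sqrt\delta+1/2)$. Its volume is at most $(\sqrt{2\pi e}\,(\Lambda/\sqrt\delta+1/2))^m$. By antisymmetry, the modes with nonzero coefficient fall into orbits of size $N!$, and each orbit contributes one determinant.
\end{proof}

The function in \cite{ZB}, for even $N$, is proportional to $\sum_\nu r^{|\nu|}s_\nu V$. Here $r=1-1/(8N^4+8)$, $s_\nu$ is a Schur polynomial, and $\nu=(2\mu_1,2\mu_1,2\mu_2,2\mu_2,\dots)$ for a partition $\mu$. The argument there counts all partitions $\mu$. However, $s_\nu=0$ when $\mu$ has more than $N/2$ parts.

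The remaining terms are orthogonal determinants with squared norms proportional to $r^{8|\mu|}$. Under these weights, the numbers of columns of $\mu$ of heights $j=1,\dots,N/2$ are independent geometric variables. Thus
\[
\E\mu_1=\sum_{j\le N/2}\frac{r^{8j}}{1-r^{8j}}\le8N^5 .
\]
Keeping the terms with $\mu_1\le8N^5/\delta$ gives relative squared error at most $\delta$. It uses at most $(8N^5/\delta+1)^{N/2}$ determinants. For large $N$, that function therefore cannot witness the rate $e^{N^2}$. Corollary~\ref{cor} supplies one that does.

\section{Proof of Theorem~\ref{thm:suth}}

\subsection{From Flattenings to Colorings}

For an antisymmetric $\Psi$ of norm one, let $\|\cdot\|_{S_q}$ denote the Schatten norm and put
\[
\tau_k=\|M_k(\Psi)\|_{S_4}^4=\int\Psi(x,y)\Psi(x',y')\overline{\Psi(x',y)\Psi(x,y')},
\qquad
B(\Psi)=2^{-N}\sum_{k=0}^N\binom Nk^2\tau_k .
\]
A single determinant has $\tau_k=\binom Nk^{-1}$ and $B=1$, so the following inequality is sharp.

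\begin{lemma}\label{lem:B}
Every Slater ansatz with $L$ terms satisfies $|\langle F,\Psi\rangle|^4\le L\,B(\Psi)\,\|F\|^4$.
\end{lemma}

\begin{proof}
The map $M=\bigoplus_k\big(2^{-N}\binom Nk\big)^{1/2}M_k$ preserves inner products. By \eqref{eq:rank}, $M(F)$ has rank at most $L2^N$, so $\|M(F)\|_{S_{4/3}}\le(L2^N)^{1/4}\|F\|$. Also $\|M(\Psi)\|_{S_4}^4=2^{-N}B(\Psi)$. Apply H\"older's inequality.
\end{proof}

Fix $z\in(S^1)^{2N}$. A \emph{coloring} is a vector $s\in\{\pm1\}^{2N}$, identified with the set $S=\{i:s_i=1\}$. Define $\Phi_z\in(\C^2)^{\otimes2N}$ to vanish unless $|S|=N$, in which case
\[
\Phi_z(s)=\operatorname{sign}(\pi)\,\Psi(z_{\pi(1)},\dots,z_{\pi(N)})\,\Psi(z_{\pi(N+1)},\dots,z_{\pi(2N)}).
\]
Here $\pi$ is any permutation mapping $\{1,\dots,N\}$ onto $S$. By antisymmetry, the choice does not matter. Let
\[
R_0=\frac1{\sqrt2}\begin{pmatrix}1&-1\\1&1\end{pmatrix},\qquad R=R_0^{\otimes2N}.
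\]

\begin{lemma}\label{lem:spin}
$\int\|\Phi_z\|^2dz=\binom{2N}N$ and $\int\langle R\Phi_z,\Phi_z\rangle\,dz=\binom{2N}NB(\Psi)$.
\end{lemma}

\begin{proof}
The first identity is immediate. Suppose $|S|=|S'|=N$ and $|S\setminus S'|=k$. The corresponding entry of $R$ is $(-1)^k2^{-N}$. The two sets differ by $k$ transpositions, so $\int\Phi_z(s)\overline{\Phi_z(s')}\,dz=(-1)^k\tau_k$. There are $\binom{2N}N\binom Nk^2$ such pairs.
\end{proof}

From now on $\Psi=\Psi_\kappa$. Relabeling $z$ permutes the tensor factors of $\Phi_z$ and changes at most its overall sign. So, when $z$ is fixed, we may assume its angles increase in $[0,2\pi)$. Then $z_j-z_i=\ii e^{\ii(\theta_i+\theta_j)/2}|z_j-z_i|$ for $i<j$. It follows that, for $|S|=N$,
\begin{equation}\label{eq:phi}
\Phi_z(s)=\gamma(z)\,(-1)^{\sum_{i\in S}i}\prod_{i<j}|z_i-z_j|^{\kappa s_is_j/2},
\end{equation}
where $\gamma(z)$ does not depend on $s$.

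\subsection{One cluster}

We measure distances at the scale of the particle spacing, writing $\dist(w,w')=N|w-w'|$.

\begin{definition}
Let $A\ge1$ and $0<h<1/(100A)$. An \emph{$(h,A)$-cluster} of $z$ is a set $Q$ of four indices such that
\[
h\le\dist(z_i,z_j)\le10h\quad(i\ne j\in Q),\qquad
\sum_{j\notin Q}\dist(z_i,z_j)^{-2}\le A^2\quad(i\in Q).
\]
It is \emph{balanced} under a coloring if it has two indices of each color.
\end{definition}

Distinct clusters are disjoint and at distance at least $1/A$. Let $T$ be the compression of $R_0^{\otimes4}$ to the span of the six balanced colorings of four points.

\begin{lemma}\label{lem:local}
For $\kappa\ne1$ there is $\rho\in[1/2,1)$, depending only on $\kappa$, with the following property. For any cluster $Q$ and any $v\in\C^Q$, the vector
\[
\phi(s)=e^{v\cdot s}\prod_{i<j\in Q}|z_i-z_j|^{\kappa s_is_j/2}\qquad(s\text{ balanced})
\]
satisfies $\|T\phi\|\le\rho\|\phi\|$.
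\end{lemma}

\begin{proof}
Write the balanced colorings as $\pm s^1,\pm s^2,\pm s^3$. Put $\sigma_j=\phi(s^j)+\phi(-s^j)$ and $\sigma=\sum_j\sigma_j$. Then $(T\phi)(\pm s^j)=(2\sigma_j-\sigma)/4$, and hence
\begin{equation}\label{eq:T}
\|T\phi\|^2=\|\phi\|^2-\frac12\sum_j|\phi(s^j)-\phi(-s^j)|^2-\frac18|\sigma|^2 .
\end{equation}
Let $h^2a_j$ be the product of the two distances between points of equal color under $s^j$. Then $a\in[1,100]^3$. By Ptolemy's theorem, one $a_j$ is the sum of the other two. Moreover $\phi(s^j)\phi(-s^j)a_j^{-2\kappa}$ is independent of $j$, since $v$ cancels.

The pairs $(a,\phi)$ with these properties and with $\|\phi\|=1$ form a compact set. It suffices to exclude $\|T\phi\|=1$ on this set. In that case \eqref{eq:T} gives $\phi(s^j)=\phi(-s^j)=\pm ba_j^\kappa$ for some $b\ne0$, and then $\sum_j\pm a_j^\kappa=0$. So the largest $a_j^\kappa$ is the sum of the other two. But for positive $u,u'$, the equation $(u+u')^\kappa=u^\kappa+u'^\kappa$ forces $\kappa=1$.
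\end{proof}

\subsection{Counting clusters}

Let $X,Y$ be independent samples from $|\Psi_\kappa|^2$. Put $z=(X,Y)$, and color each point by the sample it comes from. With $\beta=2\kappa$, the density $f(z)$ is proportional to $|V(X)V(Y)|^\beta$.

\begin{lemma}\label{lem:count}
For every $\kappa>0$ there is $A$ with the following property. For every $\varepsilon>0$ and every sufficiently small $h$, there is $c_*>0$ such that, for large $N$ and with probability at least $1-e^{-c_*N}$, the configuration $z$ has at least $c_*N$ $(h,A)$-clusters and at most a fraction $\varepsilon$ of them are unbalanced.
\end{lemma}

In the proof, $C,c,C_0,C_1,c_1$ are positive constants depending only on $\kappa$. We use three elementary facts. First, for $w\in S^1$ and $u>0$,
\begin{equation}\label{eq:arc}
\int_{\dist(\zeta,w)\le u}d\zeta\le\frac u{2N},\qquad
\int_{\dist(\zeta,w)>u}\frac{d\zeta}{\dist(\zeta,w)^2}\le\frac1{Nu}.
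\end{equation}
Second, points $\zeta_b$ at mutual distance at least $u$ satisfy $\sum_{b'\ne b}\dist(\zeta_b,\zeta_{b'})^{-2}\le9/u^2$. Third,
\begin{equation}\label{eq:cross}
\frac{(w_1-w_4)(w_2-w_3)}{(w_1-w_3)(w_2-w_4)}=1-\frac{(w_1-w_2)(w_3-w_4)}{(w_1-w_3)(w_2-w_4)} .
\end{equation}

\begin{proof}
\emph{Step 1: most locations can host a cluster.}
Call $X$ \emph{regular} if $|V(X)|^2\ge N^Ne^{-C_0N}$. By Theorem~\ref{thm:selberg} and $\Gamma(1+u)\ge(u/e)^u$, we can choose $C_0$ so that $X$ is regular with probability at least $1-e^{-N}$. Call $\zeta\in S^1$ \emph{suitable} for $X$ if
\begin{enumerate}
\item[(a)] $|\sum_j(\zeta-x_j)^{-1}|\le KN$;
\item[(b)] $\sum_j\dist(\zeta,x_j)^{-2}\le K^2$;
\item[(c)] at least two of the $x_j$ satisfy $\dist(\zeta,x_j)\le K$.
\end{enumerate}
We claim that, for a large constant $K$ and all large $N$, the suitable set of every regular $X$ has measure at least $3/4$.

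For (a) we use Kolmogorov's argument. The function $\psi(w)=\frac1N\sum_j\frac{x_j+w}{x_j-w}$ has positive real part in the disc, and $\psi(0)=1$. So $|\psi|^{1/2}\le\sqrt2\re\sqrt\psi$. The mean value property and Fatou's lemma give $\int_{S^1}|\psi|^{1/2}\le\sqrt2$. The sum in (a) has modulus at most $N(1+|\psi(\zeta)|)/2$. Thus (a) fails on measure at most $\sqrt{2/K}$.

By \eqref{eq:arc} with $u=1/K$ and Markov's inequality, (b) fails on measure at most $3/(2K)$.

For (c), let $p_k=\sum_jx_j^k$ and $r=1-1/N$. Inequality \eqref{eq:r} gives
\[
\log|V(X)|^2\le\frac N2+\sum_{i\ne j}\log|1-rx_i\bar x_j|
=\frac N2+N\log N-\sum_{k\ge1}\frac{r^k|p_k|^2}k .
\]
So regularity implies $\sum_{k\le N}|p_k|^2/k\le4(C_0+1)N$. Put $m=\lceil N/\sqrt K\rceil$, and consider the sum of Fej\'er kernels
\[
H(\zeta)=\sum_j\frac{|\zeta^m-x_j^m|^2}{m|\zeta-x_j|^2}.
\]
It has mean $N$ and variance at most $2\sum_{k=1}^{m-1}|p_k|^2\le8(C_0+1)mN$. Hence $H\ge N/2$ outside a set of measure $O(K^{-1/2})$.

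By \eqref{eq:arc}, the terms with $\dist(\zeta,x_j)>K$ have total mean at most $4N^2/(mK)\le4N/\sqrt K$. They therefore total at most $N/4$ outside a set of measure $16/\sqrt K$. Off both sets, the other terms total at least $N/4$. Each is at most $m<N/4$, so (c) holds.

This proves the claim. Fix such a $K$ and put $A=6K$.

\medskip
\emph{Step 2: there are many clusters.}
Let $1\le t\le N/(20K)$. Let $\mathcal B$ be the event that $X,Y$ are regular and $z$ has fewer than $t$ $(h,A)$-clusters. We bound $\Prob(\mathcal B)$ by a Peierls-type double count. For $z\in\mathcal B$, a \emph{move} specifies for each $b=1,\dots,t$:
\begin{itemize}
\item a quadruple $q^b\in(S^1)^4$ with mutual distances in $[h,10h]$, whose first point $\zeta_b$ is suitable for both $X$ and $Y$;
\item an ordered list of two indices of $X$ and two of $Y$, whose points are within distance $K$ of $\zeta_b$.
\end{itemize}
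We require the sites $\zeta_b$ to be at mutual distance at least $10K$, so the lists are disjoint. The move replaces the listed points by the $q^b$, producing $z'=(X',Y')$.

Choosing the sites one at a time leaves measure at least $1/4$ for each. The other three points of $q^b$ may be placed at angles in $[3jh/N,(3j+1)h/N]$ from $\zeta_b$, for $j=1,2,3$. Thus the moves from each $z\in\mathcal B$ have total measure at least $(ch^3/N^3)^t$.

Next we show that every move satisfies
\begin{equation}\label{eq:cost}
f(z')\ge(ch^{2\beta})^tf(z).
\end{equation}
Suppose $x_i$ is moved at the site $\zeta$, and $x_j$ is not one of the two points of $X$ moved there. Put
\[
u=\frac{x_i-\zeta}{\zeta-x_j},\qquad u'=\frac{x_i'-\zeta}{\zeta-x_j},\qquad
\ell_{ij}=\log\frac{|x_i-x_j|}{|x_i'-x_j|}=\log\frac{|1+u|}{|1+u'|}.
\]
By (b), $|u'|\le10hK\le1/2$. Hence $\ell_{ij}\le\re(u-u')+|u|^2+|u'|^2$. Conditions (a) and (b) now give $\sum_j\ell_{ij}\le C$. Here we use that each of the two terms omitted from the sum in (a) is at most $KN$, by (b).

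Consider the contribution of a pair $\{i,j\}$ to $\log|V(X)/V(X')|$.
\begin{itemize}
\item If only $i$ is moved, it is $\ell_{ij}$.
\item If both are moved at one site, it is at most $\log(2K/h)$.
\item If they are moved at sites $b\ne b'$, it is at most $\ell_{ij}+\ell_{ji}+C\dist(\zeta_b,\zeta_{b'})^{-2}$, by \eqref{eq:cross}.
\end{itemize}
The total is at most $t\log(1/h)+Ct$. The same holds for $Y$, which proves \eqref{eq:cost}.

We now bound the number of ways to undo a move. Let $w$ be a point of $q^b$, and let $j$ be outside the $b$th list. Then $\dist(w,z_j')\ge\frac12\dist(\zeta_b,z_j)$. This follows from (b) if $j$ is not moved, and from the separation of the sites if it is. By (b) for $X$ and $Y$, each list is therefore an $(h,3K)$-cluster of $z'$.

Since $(h,3K)$-clusters are $1/(3K)$-separated, at most $Ct$ of them come within distance $10K$ of a site. Any other one consists of unmoved points, whose distances to the moved points have changed by a factor of at most two. It was thus an $(h,6K)$-cluster of $z$, and there are fewer than $t$ of those. So $z'$ has at most $C_1t$ $(h,3K)$-clusters. Consequently at most $(24C_1t)^t$ choices of lists are compatible with a given $z'$.

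Integrate $f(z')$ over all $z\in\mathcal B$ and all moves. For fixed lists, the map from $(z,q^1,\dots,q^t)$ to $z'$ and the $4t$ old positions is a permutation of coordinates. Each old position lies within distance $K$ of a specified point of $z'$. We obtain
\[
\Prob(\mathcal B)\Big(\frac{ch^{2\beta+3}}{N^3}\Big)^t\le(24C_1t)^t\Big(\frac K{2N}\Big)^{4t},
\qquad\text{so}\qquad
\Prob(\mathcal B)\le\Big(\frac{Ct}{Nh^{2\beta+3}}\Big)^t .
\]
With $t=\lfloor c_1h^{2\beta+3}N\rfloor$ and $c_1$ small, this is at most $e^{-t}$.

\medskip
\emph{Step 3: few clusters are unbalanced.}
Fix a family $\mathcal Q$ of $l$ disjoint unbalanced sets of four indices. Suppose all of them are $(h,A)$-clusters of $z$. Let $\eta=1/(10A)$. Rotate each of these $4l$ points by an independent uniform angle in $[-\eta/N,\eta/N]$, obtaining $z'$.

The second derivative of $\log|1-e^{\ii\theta}|$ is $-|1-e^{\ii\theta}|^{-2}$, and the rotations have mean zero. So, for a pair not contained in one set of $\mathcal Q$, the expected change of $\log|z_i-z_j|$ is at least $-8\eta^2\dist(z_i,z_j)^{-2}$. Over all such pairs containing a rotated point, the total is at least $-32l\eta^2A^2\ge-l$.

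For a pair inside one set of $\mathcal Q$, we have $\E\log\dist(z_i',z_j')\ge-C$. The expected change is thus at least $\log(1/h)-C$, which is positive for small $h$. An unbalanced set contains at least three pairs of equal color. By Jensen's inequality,
\[
f(z)\le(Ch^{3\beta})^l\,\E f(z').
\]

Integrate this over the $z$ in question, sum over $\mathcal Q$, and change variables to $z'$. In $z'$, each set of $\mathcal Q$ has diameter at most $3\eta$ and is at distance at least $8\eta$ from all other points. Distinct sets with these properties are disjoint. So a given $z'$ admits at most $\binom Nl$ families.

For each family, undoing the rotations brings every set to diameter at most $10h$ with probability at most $(Ch^3)^l$. Hence
\[
\Prob(\text{at least $l$ unbalanced clusters})\le\binom Nl(Ch^{3\beta+3})^l\le\Big(\frac{eCNh^{3\beta+3}}l\Big)^l .
\]
Take $l=\lceil\varepsilon t\rceil$. For large $N$ the bound is at most $(Ch^\beta/\varepsilon)^l$, which is at most $e^{-l}$ for small $h$.

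Thus, outside an event of probability $2e^{-N}+e^{-t}+e^{-\varepsilon t}$, there are at least $t$ clusters and fewer than $\varepsilon t$ unbalanced ones.
\end{proof}

\subsection{Deriving the bound}

Take $\rho$ from Lemma~\ref{lem:local} and $A$ from Lemma~\ref{lem:count}. We choose $\varepsilon<1/2$ and $h$ below. Fix $z$ with distinct coordinates, and let $\nu$ be its number of $(h,A)$-clusters. For a set $I$ of clusters, let $\Phi_I$ be the restriction of $\Phi_z$ to the colorings whose unbalanced clusters are exactly $I$.

Suppose $|I|,|I'|\le\varepsilon\nu$, and let $U$ be the set of clusters outside $I\cup I'$. Both $\Phi_I$ and $\Phi_{I'}$ are supported on colorings balanced on $U$, and $R$ acts unitarily on the remaining indices. Therefore
\begin{equation}\label{eq:II}
|\langle R\Phi_I,\Phi_{I'}\rangle|\le\|T^{\otimes U}\Phi_I\|\,\|\Phi_{I'}\| .
\end{equation}

Fix the colors of all indices outside the clusters of $U$. The constraint $|S|=N$ does not depend on which balanced coloring $U$ receives. So, by \eqref{eq:phi}, the resulting slice of $\Phi_I$ is a scalar multiple of $e^W\phi$, where
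\[
\phi=\bigotimes_{Q\in U}\phi_Q,\qquad
W=\sum_{\{Q,Q'\}\subset U}W_{QQ'},\qquad
W_{QQ'}=\frac\kappa2\sum_{i\in Q,\,j\in Q'}s_is_j\log|z_i-z_j| .
\]
Each $\phi_Q$ has the form in Lemma~\ref{lem:local}, with $v$ absorbing the signs and the interaction with the fixed colors.

Inside $Q$, and inside $Q'$, match the points in pairs of opposite color. This writes $W_{QQ'}$ as $\kappa/2$ times a sum of four logarithms of moduli of cross-ratios. By \eqref{eq:cross}, $|W_{QQ'}|\le Ch^2\dist(Q,Q')^{-2}$. The definition of a cluster gives $\sum_{Q'\ne Q}\dist(Q,Q')^{-2}\le4A^2$. Hence
\[
w:=\sum_{\{Q,Q'\}}\|W_{QQ'}\|_\infty\le Ch^2\nu .
\]

Expand $e^W$ in its power series. A product of $j$ terms $W_{QQ'}$ involves at most $2j$ clusters. On those we use $\|T\|_{\mathrm{op}}\le1$, and on the others we use Lemma~\ref{lem:local}. Since $\rho\ge1/2$ and $\|\phi\|\le e^w\|e^W\phi\|$,
\[
\|T^{\otimes U}e^W\phi\|\le\sum_{j\ge0}\frac{w^j}{j!}\rho^{|U|-2j}\|\phi\|\le\rho^{|U|}e^{5w}\|e^W\phi\| .
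\]
Summing squares over the slices gives $\|T^{\otimes U}\Phi_I\|\le\rho^{(1-2\varepsilon)\nu}e^{Ch^2\nu}\|\Phi_I\|$.

Let $\Phi_z'=\sum_{|I|\le\varepsilon\nu}\Phi_I$. This is an orthogonal sum of at most $(e/\varepsilon)^{\varepsilon\nu}$ terms. By \eqref{eq:II} and Cauchy--Schwarz,
\[
|\langle R\Phi_z',\Phi_z'\rangle|\le\big[(e/\varepsilon)^\varepsilon\rho^{1-2\varepsilon}e^{Ch^2}\big]^\nu\|\Phi_z\|^2 .
\]
Choose $\varepsilon$ and then $h$ so small that the bracket is at most $\sqrt\rho$ and Lemma~\ref{lem:count} applies. Redefine $\Phi_z'=0$ when $\nu<c_*N$.

For each coloring with $|S|=N$, the function $|\Phi_z(s)|^2$ is the density $f$ up to a relabeling. Lemma~\ref{lem:count} therefore gives $\int\|\Phi_z-\Phi_z'\|^2dz\le\binom{2N}Ne^{-c_*N}$. Since $R$ is unitary,
\[
|\langle R\Phi_z,\Phi_z\rangle|\le|\langle R\Phi_z',\Phi_z'\rangle|+2\|\Phi_z\|\,\|\Phi_z-\Phi_z'\| .
\]
Integrating and using Lemma~\ref{lem:spin}, we conclude that
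\[
B(\Psi_\kappa)\le\rho^{c_*N/2}+2e^{-c_*N/2}.
\]
Lemma~\ref{lem:B} and \eqref{eq:proj} now give the lower bound for $\Psi_\kappa$.

\paragraph{Excited states.}
We use two facts from \cite[Chapter VI, \S10]{Mac}. First, $P_\mu$ is a linear combination of products $p_{k_1}\cdots p_{k_l}$ with $l\le|\mu|$, and the coefficients do not depend on $N$. Second, $\|P_\mu\Psi_\kappa\|$ has a positive limit as $N\to\infty$.

The product $p_{k_1}\cdots p_{k_l}$ is the coefficient of $u_1\cdots u_l$ in $\Theta_u=\prod_i\exp(\sum_ju_jx_i^{k_j})$. When all $|u_j|=1/N$, we have $|\Theta_u|\le e^l$. Moreover, $\overline{\Theta_u}F$ is again a Slater ansatz with $L$ terms. Cauchy's formula and Lemma~\ref{lem:B} give
\[
|\langle F,P_\mu\Psi_\kappa\rangle|\le C_{\kappa,\mu}N^{|\mu|}\big(L\,B(\Psi_\kappa)\big)^{1/4}\|F\| .
\]
The polynomial factor is absorbed by decreasing $c$.

\paragraph{The matching upper bound.}
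Let $\kappa>1/2$, $u=\log|\Psi_\kappa|$ and $Z=\sum_{i\ne j}|x_i-x_j|^{-2}$. Then $Z$ is integrable against $|\Psi_\kappa|^2$. Differentiation and the addition formula for the cotangent give
\[
\sum_i\partial_{\theta_i}^2u=-\kappa Z,\qquad|\nabla u|^2=\kappa^2Z-\frac{\kappa^2N(N^2-1)}{12}.
\]
Integration by parts against $e^{2u}$ gives $2\E|\nabla u|^2=\kappa\E Z$. Hence
\[
\E|\nabla u|^2=\frac{\kappa^2N(N^2-1)}{12(2\kappa-1)}.
\]
The phase of $\Psi_\kappa$ adds $N(N-1)^2/4$ to the kinetic energy. So Proposition~\ref{prop:energy} applies with $\Lambda=O_\kappa(N)$, and $N!\ge(N/e)^N$ completes the proof.\qed

\section{Discussion}

\subsection{Proof limitations}

The exponent $d\lfloor N/2\rfloor$ is exact for our function $G$. Since $G$ satisfies Proposition~\ref{prop:energy} with $\Lambda=2\lambda N^3$, no function of comparable kinetic energy has an exponent above $dN$. We do not know whether an efficient Jastrow function attains $dN$, and a single flattening cannot show this.

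The networks in Theorem~\ref{thm:main} rely on cancellation between large terms. The theorem concerns representation, and it makes no claim about numerical stability or training. In Theorem~\ref{thm:suth}, we have not computed the constant $c$ or the value of $N$ from which the bound holds.

\subsection{Open Questions}

\paragraph{Laughlin states}
Lemmas~\ref{lem:B} and~\ref{lem:spin} hold on any one-particle space. Our cluster estimates use that inverse squared distances are summable, which fails logarithmically in the plane. Overcoming this would prove the decay observed in \cite{ZL}.

\paragraph{Weak coupling}
The best constant $c$ in Theorem~\ref{thm:suth} is positive for all $\kappa\ne1$. Its order as $\kappa\to1$ remains to be determined.

\paragraph{Stronger ans\"atze}
A single Pfaffian or backflow determinant can have flattenings of unbounded rank. Lower bounds against these models, and the separations among them proposed in \cite{ZB}, need a replacement for \eqref{eq:rank}.

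\begin{thebibliography}{99}\small
\bibitem{AL} N. Abrahamsen and L. Lin. Anti-symmetric Barron functions and their approximation with sums of determinants. arXiv:2303.12856, 2023.
\bibitem{Bra} P. Braccia, N. L. Diaz, M. Larocca, M. Cerezo and D. Garc\'ia-Mart\'in. The commutant of fermionic Gaussian unitaries. arXiv:2603.19210, 2026.
\bibitem{CR} G. Carleo and R. Rossi. A fixed universal determinant is variationally complete for continuum fermions. arXiv:2608.14476, 2026.
\bibitem{CS} J. I. Cirac and G. Sierra. Infinite matrix product states, conformal field theory, and the Haldane--Shastry model. \emph{Phys. Rev. B} 81, 104431, 2010.
\bibitem{FW} P. J. Forrester and S. O. Warnaar. The importance of the Selberg integral. \emph{Bull. Amer. Math. Soc.} 45, 489--534, 2008.
\bibitem{Her} J. Hermann, Z. Sch\"atzle and F. No\'e. Deep-neural-network solution of the electronic Schr\"odinger equation. \emph{Nat. Chem.} 12, 891, 2020.
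\bibitem{HLL} H. Huang, J. M. Landsberg and J. Lu. Geometry of backflow transformation ansatz for quantum many-body fermionic wavefunctions. arXiv:2111.10314, 2021.
\bibitem{Iyer} V. Iyer, B. O'Gorman, O. Parekh, K. Thompson and A. Zhao. Optimal testing of fermionic and bosonic Gaussian states. arXiv:2609.39113, 2026.
\bibitem{Jas} R. Jastrow. Many-body problem with strong forces. \emph{Phys. Rev.} 98, 1479, 1955.
\bibitem{KH} H. Katsura and Y. Hatsuda. Entanglement entropy in the Calogero--Sutherland model. arXiv:0708.1207, 2007.
\bibitem{LB} X. Lyu and K. Bu. Fermionic Gaussian testing and non-Gaussian measures via convolution. arXiv:2409.08180, 2024.
\bibitem{Mac82} I. G. Macdonald. Some conjectures for root systems. \emph{SIAM J. Math. Anal.} 13, 988--1007, 1982.
\bibitem{Mac} I. G. Macdonald. \emph{Symmetric Functions and Hall Polynomials}, 2nd edition. Oxford University Press, 1995.
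\bibitem{MHOA} R. Matsuda, M. Hoshino, M. Oshikawa and Y. Ashida. Quantum computational resources and conformal field theory: unifying spins, bosons, and fermions. arXiv:2607.05343, 2026.
\bibitem{Pfau} D. Pfau, J. S. Spencer, A. G. D. G. Matthews and W. M. C. Foulkes. Ab initio solution of the many-electron Schr\"odinger equation with deep neural networks. \emph{Phys. Rev. Research} 2, 033429, 2020.
\bibitem{RS} O. Reardon-Smith. Exponential lower bounds on ranks in fermionic and bosonic linear optics. arXiv:2610.03699, 2026.
\bibitem{Sut} B. Sutherland. Exact results for a quantum many-body problem in one dimension. \emph{Phys. Rev. A} 4, 2019, 1971.
\bibitem{Tho} E. Thoma. Overcrowding and separation estimates for the Coulomb gas. \emph{Comm. Pure Appl. Math.} 77, 3227, 2024.
\bibitem{WWLL} F. Wei, K.-W. Wu, Z. Liu and Z.-W. Liu. Robust exponential lower bounds for fermionic and bosonic Gaussian ranks. arXiv:2610.02172, 2026.
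\bibitem{YR} M. Yaghubi Rad et al. Testing quantum Gaussianity with constant sample complexity. arXiv:2609.40270, 2026.
\bibitem{ZL} J.-M. Zhang and Y. Liu. Geometric entanglement in the Laughlin wave function. arXiv:1610.03904, 2016.
\bibitem{ZB} A. Zweig and J. Bruna. Towards antisymmetric neural ansatz separation. arXiv:2208.03264, 2022.
\end{thebibliography}

\end{document}
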